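# Dimension-Free Bounded Influence Regression using Partial Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate one coefficient of a linear model from a robust $2\times2$ scatter matrix, out of which the other $p$ carriers have been partialled. These carriers are arbitrary, and $p/n$ need only stay away from one. Suppose that the errors are independent and symmetric with bounded densities and a common scale, and that the carrier of interest keeps a stable scale on a positive fraction of the rows once the others are removed. Then one replaced row moves the estimate by $O(1/n)$, and $k$ adversarially replaced rows, up to a fixed fraction of the sample, leave an error of order $n^{-1/2}+k/n$. This order cannot be improved in general. By contrast, at Gaussian carriers every affine equivariant estimator can be forced into an error of order $\sqrt{kp}/n$ in a single coefficient. We give a finite-sample confidence interval that requires only independent symmetric errors, and we show that symmetry cannot be dropped when $p/n$ exceeds $1/2$. No polynomial-time algorithm is claimed.

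**Keywords:** Bounded Influence, Breakdown Point, Many Covariates, Robust Regression, Scatter Matrices.

## 1 Introduction

We study the linear model

$$y_i=\beta u_i+w_i^t\alpha+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

in which the scalar $\beta$ is of interest and $\alpha$ is a nuisance parameter. Any coefficient or contrast can be brought into this form. The matrix $W$ with rows $w_i^t$ has rank $p$, and $M$ denotes the projection onto the orthogonal complement of its columns. By the theorem of Frisch and Waugh (1933), the least squares (LS) estimator is

$$\hat\beta_{LS}=\frac{u^tMy}{u^tMu}. \tag{1.2}$$

Its standard error is $\sigma/\|Mu\|$, where $\sigma^2$ is the error variance. This holds however many nuisance carriers there are and however badly they behave. In particular, $\alpha$ need not be consistently estimable. But one outlier can destroy (1.2).

A long line of work has combined a high breakdown point with bounded influence, largely to obtain coefficients and standard errors that can be trusted (Simpson et al. 1992, Coakley and Hettmansperger 1993, Chang et al. 1999). Following Maronna and Morgenthaler (1986), Croux, Van Aelst and Dehon (2003) did so by inserting a robust scatter matrix of all variables into the LS formula. They proved that, for symmetric unimodal errors, this does not require elliptical carriers. These theories keep $p$ fixed, and they forbid carriers that concentrate on a hyperplane. At a 50% breakdown point, a single dummy variable violates the condition of Croux et al.; see Maronna and Yohai (2000) for the difficulties caused by categorical carriers.

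For growing $p$ two kinds of results are available. Under contamination and for well-behaved random carriers, the whole coefficient vector can be estimated with Euclidean error $\sqrt{p/n}$ plus a contamination term (Gao 2020, Pensia et al. 2020). This gives no consistency when $p$ is proportional to $n$. In that regime, individual coefficients have been studied without contamination. Lei et al. (2018) treat M-estimators with strongly convex loss, sub-Gaussian errors and regular designs. Cattaneo et al. (2018) treat LS, and Wen et al. (2022) give exact tests for $p<n/2$. To our knowledge, it has not been known whether the indifference of (1.2) to the nuisance carriers is compatible with resistance to outliers and leverage points.

We show that it is. Our approach is to robustify the solution (1.2), by replacing the partial covariance matrix of $(u,y)$ given $W$ with a robust partial scatter matrix. The main result assumes independent symmetric errors with bounded densities and a common scale. It also assumes that $u$, given $W$, has a stable scale on a positive fraction of the rows. If an adversary who sees the data replaces $k$ entire rows, with $k$ up to a fixed fraction of $n$, then

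$$|\hat\beta-\beta|=O_P\Big(\frac1{\sqrt n}+\frac kn\Big). \tag{1.3}$$

Each further replacement moves $\hat\beta$ by $O(1/n)$. There is no moment condition, no logarithmic factor and no separate condition on $W$. If $u$ contains continuous noise of its own, $k$ can be nearly $(n-p)/2$.

The classical estimators cannot achieve (1.3). At Gaussian carriers, affine equivariance alone forces an error of order $\sqrt{kp}/n$ in each coefficient. When $p/n$ is constant, they therefore lose root-$n$ consistency as soon as $k\to\infty$, whereas (1.3) tolerates $k$ of order $\sqrt n$.

Section 2 defines the estimator, and Section 3 treats its influence and breakdown. Section 4 contains the main theorem, a confidence interval and standard errors. Section 5 gives the lower bounds. Section 6 shows by an example that symmetry is needed, and Section 7 concludes. All proofs are in the Appendix.

## 2 The Estimator

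A sample $Z$ consists of $n$ rows $(y_i,u_i,w_i^t)$. Let $d(Z,Z')$ be the number of rows in which two samples differ, and let $N_k(Z)=\{Z':d(Z,Z')\le k\}$. A bound that holds over all of $N_k(Z)$ covers vertical outliers and leverage points chosen after seeing the data. The carriers are fixed unless stated otherwise.

Put $\rho(x)=\min(x^2,1)$. For $x\in\mathbb R^n$ define the profile loss

$$R(x)=\min_\gamma\sum_{i=1}^n\rho(x_i-w_i^t\gamma)=\min_{I\subset\{1,\dots,n\}}\big\{|I|+\|M_Ix\|^2\big\}. \tag{2.1}$$

Here $M_I$ projects onto the orthogonal complement of the columns of $W$ and the coordinate vectors indexed by $I$. Thus $\|M_Ix\|^2$ is the residual sum of squares after deleting the rows in $I$. The minimizer in (2.1) may be very unstable, but we use only the minimum value. This value is even in $x$ and unaffected by adding $W\gamma$ to $x$. It changes by at most one when a row is replaced.

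Define

$$B(\ell)=\int_{\mathbb R^2}aa^t\,\big(\ell-R(a_1u+a_2y)\big)_+\,da. \tag{2.2}$$

Let $m(Z)$ be the smallest $|I|$ for which $M_Iu$ and $M_Iy$ are linearly dependent. By (2.1), the weight in (2.2) is supported on a finite union of ellipses if $0<\ell\le m(Z)$, while it is bounded away from zero on a strip if $\ell>m(Z)$. So $B(\ell)$ is finite and positive definite exactly when $0<\ell\le m(Z)$.

Choose a tuning constant $L>0$ and write $B=B(L)$. Whenever $L\le m(Z)$, the *partial scatter matrix* of $(u,y)$ given $W$ is

$$S=B^{-1}\int\big(L-R(a_1u+a_2y)\big)_+\,da .$$

The estimator of $\beta$ and its accompanying scale are

$$\hat\beta=\frac{S_{uy}}{S_{uu}}=-\frac{B_{12}}{B_{22}},\qquad \hat s=\frac{\sqrt{\det S}}{S_{uu}}=\frac{\sqrt{\det B}}{B_{22}}. \tag{2.3}$$

Building a scatter matrix from the spreads of linear combinations goes back to Gnanadesikan and Kettenring (1972). Averaging over candidate fits goes back to Pitman (1939).

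If $L\le1$, only $I=\emptyset$ contributes. Then $\hat\beta=\hat\beta_{LS}$, and $\hat s/\sqrt{n-p-1}$ is the classical standard error. Larger values of $L$ give robustness.

A change of variables shows that $S$ becomes $ASA^t$ when each $(u_i,y_i)^t$ is replaced by $A(u_i,y_i)^t+\Gamma w_i$, with $A$ nonsingular. Also, $S$ depends on $W$ only through its column space. Hence $\hat\beta$ is regression and scale equivariant. It is also invariant under every linear reparametrization that preserves the meaning of $\beta$. We give up equivariance only under transformations that mix $\beta$ with other coefficients.

## 3 Influence and Breakdown

We measure influence directly in finite samples. With $\preceq$ denoting the usual order on symmetric matrices, define the *stability number*

$$h(Z)=\max\{h\in[0,m(Z)-L]:\ B(L+h)\preceq 2B(L)\}. \tag{3.1}$$

It is a function of the observed sample and is invariant under the transformations above.

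**Theorem 1.** *Let $L\le m(Z)$ and $d(Z,Z')=j$, and let $B'$ be the matrix $B(L)$ of the sample $Z'$.*

*(i) If $j<h(Z)$, the estimator is defined at $Z'$. With $\eta=j/h(Z)$,*

$$(1-\eta)B\preceq B'\preceq(1+\eta)B,\qquad|\hat\beta(Z')-\hat\beta(Z)|\le\frac{\eta}{1-\eta}\,\hat s(Z). \tag{3.2}$$

*(ii) If $k<L$ and $k\le m(Z)-L$, then $\hat\beta$ is defined and bounded on $N_k(Z)$.*

**Remark on the breakdown point.** Let $m_0\ge2$ be the smallest number of nonzero entries of a vector $x=u-W\gamma$. Split such an $x$ into two halves $x'+x''$ with disjoint supports. The responses $y+bx'$ and $y-bx''$ differ by $bx$, so a regression equivariant estimator of $\beta$ differs by $b$ between them. Hence every such estimator breaks down under $\lceil m_0/2\rceil$ replacements; compare Mili and Coakley (1996).

Now let the errors have a joint density. Since $m_0\le n-p$, every $I$ with $|I|\le m_0-2$ has $M_Iu\ne0$ and $\operatorname{rank}M_I\ge2$. Therefore $m(Z)\ge m_0-1$ almost surely. With $L=(m_0-1)/2$, breakdown of $\hat\beta$ thus requires at least $\lfloor m_0/2\rfloor$ replacements. This is within one row of the optimum for every design, even if a single outlier can destroy other coefficients.

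## 4 Error Bounds and Standard Errors

Our first bound needs only the following condition.

**(S)** The errors are independent, and each is symmetric about zero.

Let

$$r(Z;b)=\frac{\hat\beta-b}{\sqrt{\hat s^2+(\hat\beta-b)^2}}$$

be the partial correlation of $u$ and $y-bu$ according to $S$.

**Theorem 2.** *Let $Z$ follow (1.1) with an arbitrary design, assume (S), and let $x>0$. With probability at least $1-2e^{-2x^2}$, every sample $Z'$ at which the estimator is defined satisfies*

$$h(Z')\,|r(Z';\beta)|\le d(Z,Z')+x\sqrt n+\tfrac12. \tag{4.1}$$

Suppose that at most $k$ rows have been replaced, and compute $q=(k+x\sqrt n+\frac12)/h$ from the observed data. Then

$$\hat\beta\pm\hat s\,q/\sqrt{1-q^2} \tag{4.2}$$

covers $\beta$ with probability at least $1-2e^{-2x^2}$. The interval is the whole line if $q\ge1$ or the estimator is undefined. Heteroscedastic errors without moments are allowed.

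The proof counts the rows that must be changed to reverse a sign. Such counts appear in the resistance of tests (Ylvisaker 1977), in audits of LS (Broderick et al. 2020) and in differential privacy (Asi and Duchi 2020). Here, symmetry and concentration of measure make the count $O(\sqrt n)$ at the true $\beta$.

It remains to show that $h$ is of order $n$. Fix $\delta\in(0,1)$ and $K\ge1$. The next two conditions identify a scale $\sigma$ for the errors and a scale $\tau$ for $u$ given $W$.

**(F)** The errors are independent, have densities bounded by $K/\sigma$, and satisfy $\sum_iE\rho(\varepsilon_i/\sigma)\le\delta^2n/32$.

**(G)** $R(u/\tau)\ge m$ and $R(u/(K\tau))\le\delta^2n/16$.

For i.i.d. errors with a bounded density, (F) holds for every $\delta$ with suitable $\sigma$ and $K$. The first part of (G) says that the information on $\beta$ cannot be removed by deleting many fewer than $m$ rows. By the remark in Section 3, a condition of this kind is unavoidable.

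**Theorem 3.** *Assume (S), (F) and (G), and let*

$$k+\delta n\le L\le m-k-\delta n. \tag{4.3}$$

*There are $c,C>0$, depending only on $\delta$ and $K$, with the following property. For $x\ge1$, with probability at least $1-2e^{-2x^2}-Ce^{-cn}$, every $Z'\in N_k(Z)$ satisfies $h(Z')\ge cn$, $\hat s(Z')\le C\sigma/\tau$,*

$$|\hat\beta(Z')-\beta|\le C\,\frac\sigma\tau\Big(\frac x{\sqrt n}+\frac{d(Z,Z')}n\Big), \tag{4.4}$$

*and*

$$\sup_{Z''\in N_1(Z')}|\hat\beta(Z'')-\hat\beta(Z')|\le\frac{C\sigma}{\tau n}. \tag{4.5}$$

The estimator does not use $\sigma$, $\tau$ or the actual number of outliers. The influence bound (4.5) holds also at samples that are already heavily contaminated. Moreover, the interval (4.2) has length of order $(\sigma/\tau)(x/\sqrt n+k/n)$ once $x/\sqrt n+k/n$ is small.

Condition (G) holds for every $W$ when the carrier of interest contains some noise of its own.

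**Corollary 1.** *Fix $\kappa\in(0,\frac12)$, and let $W$ be any matrix of rank $p\le(1-\kappa)n$. Let $u_i=w_i^t\gamma+v_i$, where $(v_i)$ and $(\varepsilon_i)$ are independent i.i.d. sequences with fixed laws. Suppose that $\varepsilon_1$ has a bounded density, and that at least one of $v_1,\varepsilon_1$ is symmetric about zero. Then*

$$\sup_{Z'\in N_k(Z)}|\hat\beta(Z')-\beta|=O_P(n^{-1/2}+k/n),$$

*uniformly in $W,\alpha,\beta,\gamma$, in each of the following cases.*

*(i) $v_1$ has a bounded density, $L=(n-p)/2$, and $k\le(\frac12-\kappa)(n-p)$.*

*(ii) $v_1$ is bounded and nonconstant, $L=\lambda n$, and $k\le\lambda n/2$. Here $\lambda>0$ is a constant depending only on $\kappa$ and the law of $v_1$.*

Case (ii) includes randomized treatment indicators. Since $m_0\le n-p$, the factor $\frac12$ in case (i) is the best possible for a regression equivariant estimator.

The interval (4.2) is conservative. With a smaller $L$ and light-tailed errors, the usual $t$-statistic can be recovered with no loss of efficiency relative to LS. We need that no small group of rows carries an appreciable part of the information:

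**(H)** $Mu\neq0$ and $\min_{|I|\le2L}\|M_Iu\|^2/\|Mu\|^2\to1$ as $n\to\infty$.

**Theorem 4.** *Let the errors be i.i.d. with a fixed symmetric log-concave density and variance $\sigma^2$. Assume $\limsup p/n<1$, $1\le L=o(n)$, $k=o(L/\sqrt n)$ and (H). Then, uniformly over $Z'\in N_k(Z)$,*

$$\hat\beta(Z')=\hat\beta_{LS}(Z)+o_P\Big(\frac\sigma{\|Mu\|}\Big),\qquad\frac{\hat s(Z')}{\sqrt{n-p}}=\frac\sigma{\|Mu\|}\,(1+o_P(1)).$$

*Consequently $\sqrt{n-p}\,(\hat\beta(Z')-\beta)/\hat s(Z')$ is asymptotically standard normal, however the outliers are chosen.*

Suppose that $u_i=w_i^t\gamma+v_i$, where the $v_i$ are i.i.d. with mean zero and finite positive variance. By Lemma 3 in the Appendix, (H) then holds in probability for every $L=o(n)$. So any sequence $k=o(\sqrt n)$ is covered by a suitable $L$.

## 5 Comparison with Other Estimators

We first record a bound for all estimators. It follows from a standard two-point argument; compare Chen et al. (2018).

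**Theorem 5.** *Let the errors be i.i.d. $N(0,\sigma^2)$, and let the design satisfy $Mu\ne0$. For every estimator $T$ there are $\alpha,\beta$ such that, with probability at least $1/4$,*

$$\sup_{Z'\in N_k(Z)}|T(Z')-\beta|\ge\frac\sigma{4\|Mu\|}\Big(1+\frac k{\sqrt n}\Big).$$

Thus (4.4) has the optimal order at every design satisfying (G) with $\|Mu\|^2=O(n\tau^2)$.

Now collect all carriers in $X=(u,W)$, with $W$ of full column rank. Let $T(X,y)\in\mathbb R^{p+1}$ estimate all slopes, so that $T_1$ estimates $\beta$. Suppose that

$$T(X,y+Xb)=T(X,y)+b,\qquad T(XO,y)=O^tT(X,y) \tag{5.1}$$

for all vectors $b$ and orthogonal matrices $O$. This is weaker than regression and affine equivariance. It covers the equivariant versions of M-, GM-, S- and MM-estimators, and every slope estimator obtained from an affine equivariant scatter matrix of all variables.

**Theorem 6.** *Let the entries of $X$ and $\varepsilon/\sigma$ be independent standard normal, with $p<n$ and $1\le k\le n$. There is a universal $c>0$ such that, for every $T$ satisfying (5.1),*

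$$P\Big(\sup_{Z'\in N_k(Z)}|T_1(Z')-\beta|\ge c\,\sigma\frac{\sqrt{k(p+1)}}n\Big)\ge c.$$

Corollary 1 applies to this same model. If $p/n$ is a constant in $(0,1)$ and a small fraction $\epsilon$ of the rows is replaced, the attainable error is of order $\epsilon$. Every equivariant estimator has error of order at least $\sqrt\epsilon$.

The closest earlier result is due to Iverson et al. (2026). They found a term of the same order in the Euclidean sensitivity of estimators of a Gaussian mean vector. In Theorem 6 the entire term falls on one prescribed coefficient. The proof uses a correlation with the score, as in the tracing arguments of Cai et al. (2021).

## 6 Example

Croux et al. (2003) point out that asymmetric i.i.d. errors can be handled by taking differences of observations. Disjoint differences halve the number of rows, so this device is available here only for $p<n/2$. Beyond that point, no method works for all designs.

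Divide the rows into $m$ triples and $(n-3m)/2$ pairs. Let $W$ contain a dummy for each group and, for each triple, a column equal to $(1,-1,0)^t$ on that triple and zero elsewhere. Then $p=(n+m)/2$, and the model contains an intercept. Let $u$ indicate the third member of each triple.

We have $R(2u)=m$, so (G) holds with $\tau=\frac12$ for any $\delta$ and a large enough $K$. Taking $m/n$ to be a small positive constant brings $p/n$ arbitrarily close to $1/2$.

**Theorem 7.** *There are two error distributions with bounded densities, not depending on $n$ or $m$, such that in this design every estimator $T$ satisfies*

$$\sup P\big(|T(Z)-\beta|\ge\tfrac2\pi\log2\big)\ge\tfrac12 .$$

*The supremum is over $\alpha$, $\beta$ and i.i.d. errors from either distribution.*

So if (S) is omitted from Theorem 3, even uniform consistency without outliers becomes impossible.

## 7 Conclusions

Under (S), (F) and (G), a single coefficient can be estimated with influence $O(1/n)$ per row and error $O(n^{-1/2}+k/n)$, whatever the other carriers are. Neither their number nor their leverage has to be controlled separately, and their own coefficients may break down. In high dimensions this requires treating the coefficients one at a time, since affine equivariance of the whole vector rules it out.

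The results have three limitations. Theorem 3 concerns coefficients that are determined by a positive fraction of the rows, and its constants have not been optimized. Maximal breakdown and the efficiency in Theorem 4 use different values of $L$. Finally, evaluating $R$ for general $W$ includes the NP-hard problem of finding a largest consistent subsystem of linear equations (Amaldi and Kann 1995). It remains open for which designs (1.3) can be attained in polynomial time.

## Appendix

Events defined through the existence of a modified sample are projections of Borel sets, and hence universally measurable.

We use two further properties of $R$. First, $R(cx)$ is nondecreasing in $|c|$, by (2.1). Second,

$$\sqrt{R(x+x')}\le\sqrt{R(x)}+\sqrt{R(x')}, \tag{A.1}$$

by the subadditivity of $\sqrt\rho$ and Minkowski's inequality.

When $Z$ follows (1.1), we may apply the map $(y_i,u_i,w_i)\mapsto(y_i-\beta u_i-w_i^t\alpha,u_i,w_i)$ to the rows of every sample. It preserves $d$ and $h$, so by equivariance we may assume $\alpha=0$ and $\beta=0$. We may likewise rescale $u$ and $y$.

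**Proof of Theorem 1:** Write $R_Z(a)=R(a_1u+a_2y)$. For each $\gamma$, the sums in (2.1) for $Z$ and $Z'$ differ in at most $j$ terms, all lying in $[0,1]$. Hence $|R_{Z'}-R_Z|\le j$ and

$$B(L-j)\preceq B'\preceq B(L+j).$$

Under the conditions of (ii), $B'$ therefore lies between the finite positive definite matrices $B(L-k)$ and $B(L+k)$. This proves (ii).

The map $\ell\mapsto B(\ell)$ is convex in the matrix order on $(-\infty,m(Z)]$, because $(\ell-R)_+$ is convex in $\ell$. It follows that

$$B(L+j)\preceq(1-\eta)B+\eta B(L+h(Z))\preceq(1+\eta)B,$$

$$B(L-j)\succeq2B-B(L+j)\succeq(1-\eta)B.$$

This gives the matrix inequality in (3.2). In particular,

$$|B'_{12}-B_{12}|\le\eta\sqrt{B_{11}B_{22}}. \tag{A.2}$$

For the second inequality we may assume $\hat\beta(Z)=0$. Then $B_{12}=0$ and $\hat s(Z)=\sqrt{B_{11}/B_{22}}$. Now combine (A.2) with $B'_{22}\ge(1-\eta)B_{22}$. □

**Proof of Theorem 2:** Take $\alpha=0$ and $\beta=0$, so that $r(\cdot\,;0)=-B_{12}/\sqrt{B_{11}B_{22}}$. Applying Theorem 1 and (A.2) at $Z'$ gives

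$$d(Z',Z'')<h(Z')\,r(Z';0)\quad\Longrightarrow\quad\hat\beta(Z'')\text{ is defined and positive.} \tag{A.3}$$

Let $Z(e)$ be the sample with the given carriers and response vector $e$. Let $A$ be the set of $e$ for which $\hat\beta(Z(e))$ is defined and positive. By equivariance, $-A$ is the set on which it is defined and negative, so $A$ and $-A$ are disjoint. Let $D(e)$ be the Hamming distance from $e$ to the complement of $A$, and put

$$\Phi(e)=(D(e)-\tfrac12)_+-(D(-e)-\tfrac12)_+ .$$

We claim that $|\Phi(e)-\Phi(e')|\le1$ when $e$ and $e'$ differ in one coordinate. If neither is in $-A$, the second term vanishes at both, and the claim follows because $D$ is 1-Lipschitz. The same argument applies if neither is in $A$. Otherwise one is in $A$ and the other in $-A$, and the two values are $\frac12$ and $-\frac12$.

Since $\Phi$ is odd and bounded, (S) gives $E\Phi(\varepsilon)=0$. The bounded differences inequality (McDiarmid 1989) then yields

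$$P(|\Phi(\varepsilon)|>x\sqrt n)\le2e^{-2x^2}.$$

Outside this event $D(\varepsilon)\le x\sqrt n+\frac12$. So there is $e\notin A$ with $d(Z',Z(e))\le d(Z,Z')+x\sqrt n+\frac12$. By (A.3), this number is at least $h(Z')r(Z';0)$. The same argument with $-A$ bounds $-h(Z')r(Z';0)$. □

The proof of Theorem 3 requires two lemmas.

**Lemma 1.** *Let $e\in\mathbb R^n$ have independent coordinates with densities bounded by $K$. Let $V$ be a subspace of dimension $p'$, and let $\delta>0$. There is $U\ge1$, depending only on $\delta$ and $K$, such that with probability at least $1-\exp(-n)$,*

$$\min_{z\in V}\sum_i\rho(Ue_i-z_i)\ge n-p'-\delta n.$$

**Proof of Lemma 1:** As in (2.1), the left side equals $\min_I\{|I|+U^2\|\Pi_Ie\|^2\}$, where $\Pi_I$ is an orthogonal projection of rank $j\ge n-p'-|I|$. Only sets with $|I|<n-p'-\delta n$ matter, and for these $j>\delta n$.

By Theorem 1.1 of Rudelson and Vershynin (2015), the projection of $e$ onto any $j$-dimensional subspace has density at most $(C_0K)^j$, with $C_0$ universal. A $j$-dimensional ball of radius $b$ has volume at most $(5b/\sqrt j)^j$. Hence, for $U$ large enough,

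$$P(U^2\|\Pi_Ie\|^2\le n)\le\Big(\frac{5C_0K}{U\sqrt\delta}\Big)^{j}\le\exp(-2n).$$

A union bound over at most $2^n$ sets completes the proof. □

**Lemma 2.** *Assume (F), (G) and (4.3), with $\alpha=0$, $\beta=0$ and $\sigma=\tau=1$. With probability at least $1-Ce^{-cn}$, every $Z'\in N_k(Z)$ satisfies*

$$cn\,I_2\preceq B'\preceq Cn\,I_2,\qquad h(Z')\ge cn.$$

*The constants depend only on $\delta$ and $K$.*

**Proof of Lemma 2:** We may assume $n\ge4/\delta$. By (F) and Hoeffding's inequality, outside an exponentially small event,

$$R(\varepsilon)\le\sum_i\rho(\varepsilon_i)\le\delta^2n/16.$$

Together with (A.1) and (G), this gives

$$R_Z(a)\le\delta^2n/4\le\delta n/2\qquad\text{if }|a_1|\le1/K,\ |a_2|\le1. \tag{A.4}$$

Next apply Lemma 1 with $\delta/4$, taking for $V$ the span of $u$ and the columns of $W$. We have $m\le R(u)\le n-p$, since $p$ rows can be fitted exactly. Hence, for $|a_2|\ge U$ and every $a_1$,

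$$R_Z(a)\ge R\big((Ua_1/a_2)u+U\varepsilon\big)\ge n-p-1-\delta n/4\ge m-\delta n/2.$$

If instead $|a_2|\le U\le|a_1|$, then (A.1) and $m\ge2\delta n$ give

$$R_Z(a)\ge R\big(u+(a_2/a_1)\varepsilon\big)\ge\big(\sqrt m-\delta\sqrt n/4\big)^2\ge m-\delta n/2.$$

Now use $|R_{Z'}-R_Z|\le k$ and (4.3). We obtain $R_{Z'}\le L-\delta n/2$ on the rectangle in (A.4), and $R_{Z'}\ge L+\delta n/2$ outside $[-U,U]^2$. Since $L+\delta n/2\le n$, there are constants $0<c_1\le C_1$ with

$$c_1n\,I_2\preceq B'(L)\preceq B'(L+\delta n/2)\preceq C_1n\,I_2 .$$

Put $\theta=c_1/C_1$. Convexity gives

$$B'(L+\theta\delta n/2)\preceq B'(L)+\theta C_1nI_2\preceq2B'(L).$$

Thus $h(Z')\ge\theta\delta n/2$. □

**Proof of Theorem 3:** Normalize as in Lemma 2. On the event of that lemma,

$$\hat\beta(Z')^2+\hat s(Z')^2=B'_{11}/B'_{22}\le C.$$

So $\hat s(Z')$ is bounded, and $|\hat\beta(Z')|\le C|r(Z';0)|$. Theorem 2 and $h(Z')\ge cn$ now give (4.4). Theorem 1, applied at $Z'$ with $j=1$, gives (4.5) once $cn\ge2$. Smaller $n$ are covered by enlarging $C$ in the probability bound. □

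**Proof of Corollary 1:** We verify (G), using $R(u/\tau)=R(v/\tau)$. For any fixed $\tau$ and $\delta$, its second part holds with probability tending to one if $K$ is large. This follows from the law of large numbers applied to $\rho(v_i/(K\tau))$.

In case (i), take $\delta=\kappa^2/2$. Lemma 1 gives the first part of (G) with $\tau=1/U$ and $m=n-p-\delta n$. Condition (4.3) holds because $L-k\ge\kappa(n-p)\ge2\delta n$.

In case (ii), let $|I|\le\kappa n/2$. The function $v\mapsto\|M_Iv\|$ is convex and 1-Lipschitz, and its mean square is at least $\operatorname{var}(v_1)\kappa n/2$. Such a function of bounded independent variables has sub-Gaussian tails about its median, with a constant depending only on the bound (Talagrand 1996). Hence $P(\|M_Iv\|\le c_1\sqrt n)\le Ce^{-c_2n}$ for some $c_1,c_2>0$.

For small $\lambda\le\kappa/4$, there are at most $e^{c_2n/2}$ sets with $|I|\le2\lambda n$. So the first part of (G) holds with probability tending to one, with $\tau=c_1$ and $m=2\lambda n$. Condition (4.3) holds with $\delta=\lambda/2$.

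If the errors are symmetric, apply Theorem 3 conditionally on $v$. If $v_1$ is symmetric instead, Lemma 2 still applies, since it does not use (S). By equivariance we may take the rows to be $(\varepsilon_i,v_i,w_i^t)$, and then $\hat\beta$ is odd in $v$. The proof of Theorem 2 applies to $v$ conditionally on $\varepsilon$, and gives (4.1). The proof of Theorem 3 is then unchanged. □

For Theorem 4 we need one more lemma. Write $\nu=n-p$.

**Lemma 3.** *Let $e$ have i.i.d. coordinates from a fixed law with mean zero and variance one. Let $\liminf\nu/n>0$ and $J=o(n)$. Then, in probability,*

$$\|Me\|^2/\nu\to1,\qquad\max_{|I|\le J}\|(M-M_I)e\|^2/\nu\to0.$$

**Proof of Lemma 3:** The matrix $M-M_I$ is an orthogonal projection of rank at most $J$, and there are $\exp(o(n))$ sets $I$. Suppose first that the coordinates are bounded. For every orthogonal projection $\Pi$ and fixed $b>0$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives

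$$P\big(\big|\|\Pi e\|^2-E\|\Pi e\|^2\big|>bn\big)\le2\exp(-cn),$$

where $c$ depends only on $b$ and the bound. Both claims follow by a union bound.

In general, truncate and center to write $e=e'+e''$. Here $e'$ has bounded coordinates and $E\|e''\|^2/n$ is arbitrarily small. Since $\|\Pi e''\|\le\|e''\|$ for every $\Pi$, the claims follow from the bounded case. □

**Proof of Theorem 4:** Normalize so that $\alpha=0$, $\beta=0$, $\sigma=1$ and $\|Mu\|^2=\nu$. Then $\hat\beta_{LS}=u^tM\varepsilon/\nu$, which has variance $1/\nu$. Rescaling the integration variable in (2.2) by $\sqrt{L/\nu}$ shows that, up to a factor not depending on $\ell$,

$$B(\ell L)=\int aa^t(\ell-f(a))_+\,da,\qquad f(a)=\min_I\Big\{\frac{|I|}L+\frac{\|M_I(a_1u+a_2\varepsilon)\|^2}\nu\Big\}.$$

Only sets with $|I|<2L$ can give $f(a)<2$. By (H) and Lemma 3, uniformly in such $I$ and in $a$,

$$\|(M-M_I)(a_1u+a_2\varepsilon)\|=\|a\|\,o_P(\sqrt\nu),\qquad\frac{\|M_I(a_1u+a_2\varepsilon)\|^2}\nu=\|a\|^2(1+o_P(1)). \tag{A.5}$$

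Consequently, with probability tending to one, $\{f<2\}$ lies in the disc $\Omega=\{\|a\|\le2\}$. Moreover, $\{f<1\}$ lies between two centered discs whose radii tend to one in probability, and

$$B(L)\to\int aa^t(1-\|a\|^2)_+\,da=\frac\pi{12}I_2$$

in probability. Thus $\hat s(Z)\to1$. Since $B(2L)$ is bounded by a constant with probability tending to one, convexity gives $h(Z)\ge cL$, as in Lemma 2. By Theorem 1, replacing $k=o(L/\sqrt n)$ rows changes $\hat\beta$ by $o_P(n^{-1/2})$ and $\hat s$ by $o_P(1)$. It therefore suffices to treat $Z'=Z$.

Consider

$$G(\varepsilon)=\int_\Omega a_1a_2(1-f(a))_+\,da .$$

This function is odd and locally Lipschitz. For each $a$, the function $f(a)$ is a minimum of finitely many quadratics in $\varepsilon$. By Fubini's theorem and dominated convergence, for almost every $\varepsilon$,

$$\nabla G=-\frac2\nu\int_{\Omega\cap\{f<1\}}a_1a_2^2\,M_{I(a)}(a_1u+a_2\varepsilon)\,da,$$

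where $I(a)$ attains the minimum. On $\{f<1\}$ the projected vector has norm at most $\sqrt\nu$. Hence $\sqrt\nu\,\|\nabla G\|$ is bounded by a constant.

Over the unit disc, $\int a_1^2a_2^2\,da=\pi/24$ and $\int a_1a_2^3\,da=0$. So (A.5) gives

$$\sqrt\nu\,\Big\|\nabla G+\frac\pi{12}\frac{Mu}\nu\Big\|\to0$$

in probability, and by boundedness also in mean square.

A log-concave law of variance one satisfies the Poincaré inequality $\operatorname{var}g\le12E(g')^2$ (Bobkov 1999), and its products satisfy it with the same constant. Apply this to $G+\frac\pi{12}\hat\beta_{LS}$, which is odd and hence has mean zero. We obtain

$$E\Big(G+\frac\pi{12}\hat\beta_{LS}\Big)^2=o(1/\nu).$$

With probability tending to one, $\hat\beta=-G/B_{22}$. Since $B_{22}\to\pi/12$, it follows that $\hat\beta=\hat\beta_{LS}+o_P(\nu^{-1/2})$.

Finally, the $i$th coordinate of $M_{\{i\}}u$ vanishes. Therefore $|(Mu)_i|\le\|(M-M_{\{i\}})u\|=o(\sqrt\nu)$ uniformly in $i$, by (H). Lindeberg's theorem shows that $\sqrt\nu\,\hat\beta_{LS}$ is asymptotically standard normal. □

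**Proof of Theorem 5:** Put $\Delta=\sigma\max(1,k/\sqrt n)/\|Mu\|$. The mean vectors $0$ and $\Delta Mu$ both belong to the model, with $\beta=0$ and $\beta=\Delta$ respectively.

If $k\le\sqrt n$, the total variation distance between the two laws is at most $1/\sqrt{2\pi}<\frac12$. If $k>\sqrt n$, couple the two responses maximally in each row. The expected number of unequal rows is then at most

$$\frac{\Delta\sum_i|(Mu)_i|}{\sigma\sqrt{2\pi}}\le\frac k{\sqrt{2\pi}}.$$

In both cases there is a coupling $(Z_0,Z_1)$ with $P(Z_1\in N_k(Z_0))\ge\frac12$. On this event, $T(Z_1)$ is at distance at least $\Delta/2$ from $0$ or from $\Delta$. One of these two alternatives has probability at least $1/4$, and $\Delta/2$ is at least the stated bound. □

**Proof of Theorem 6:** Take all coefficients zero and $\sigma=1$, so that $y=\varepsilon$. Write $q=p+1$, $T=T(X,\varepsilon)$ and $\omega=k/(100n)$. We distinguish two cases.

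*Case 1: $P(\|XT\|>q\sqrt\omega/100)>0.1$.* The operator norm of $X$ is at most $6\sqrt n$ with probability at least $0.99$. So $\|T\|\ge q\sqrt{\omega/n}/600$ with probability at least $0.09$.

By (5.1), $T$ is spherically distributed. Given $\|T\|$, the Paley–Zygmund inequality yields $|T_1|\ge\|T\|/(2\sqrt q)$ with probability at least $3/16$. Hence $|T_1|\ge\sqrt{kq}/(12000n)$ with probability at least $0.01$, without any contamination.

*Case 2: $P(\|XT\|\le q\sqrt\omega/100)\ge0.9$.* Let $x_i^t$ be the rows of $X$. Given $(X,\varepsilon)$, include each index $i$ in a set $I$ independently, with probability

$$\pi_i=\min\{1,\omega(1+\varepsilon_i^2)\}.$$

Put $g=\sum_{i\in I}x_i\varepsilon_i/\pi_i$. Choose an orthogonal matrix $O$, as a measurable function of $g$, such that $O^tg=(\|g\|,0,\dots,0)^t$.

Given $\varepsilon$ and $I$, the matrix $O$ depends only on the rows of $X$ in $I$. The other rows of $XO$ are therefore still independent standard normal vectors. Replacing the rows of $XO$ in $I$ by fresh normal vectors, and keeping the responses, produces a sample $Z^*$ with the model distribution. The sample $Z'=(XO,\varepsilon)$ differs from $Z^*$ in at most $|I|$ rows. By (5.1), whenever $g\ne0$,

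$$T_1(Z')=g^tT/\|g\|. \tag{A.6}$$

We now bound $g^tT$ from below. Let $\Pi$ be the projection onto the columns of $X$. Regression equivariance gives

$$E(g^tT\mid X,\varepsilon)=\varepsilon^tXT=\|\Pi\varepsilon\|^2+(\Pi\varepsilon)^tX\,T(X,\varepsilon-\Pi\varepsilon).$$

The last term is symmetric given $X$, $\varepsilon-\Pi\varepsilon$ and $\|\Pi\varepsilon\|$. Also, Chernoff's bound gives $P(\chi^2_q\le q/16)\le(e^{15/16}/16)^{q/2}<0.4$. Hence $\varepsilon^tXT\ge q/16$ with probability at least $0.3$. Furthermore,

$$\operatorname{var}(g^tT\mid X,\varepsilon)=\sum_i(\pi_i^{-1}-1)\varepsilon_i^2(x_i^tT)^2\le\|XT\|^2/\omega.$$

So with probability at least $0.2$, the conditional mean is at least $q/16$ and the conditional standard deviation is at most $q/100$. Chebyshev's inequality gives $P(g^tT\ge q/32)\ge0.17$.

Finally, $E|I|\le2\omega n=k/50$ and $E\|g\|^2=q\sum_iE(\varepsilon_i^2/\pi_i)\le2qn/\omega$. By Markov's inequality, each of the events $|I|>k$ and $\|g\|^2>100qn/\omega$ has probability at most $0.02$. With probability at least $0.13$ we thus have $Z'\in N_k(Z^*)$ and, by (A.6), $T_1(Z')\ge\sqrt{kq}/(3200n)$. □

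**Proof of Theorem 7:** For $\lambda=\pm1$, let $F_\lambda$ be the skewed stable law of index one with characteristic function

$$\phi_\lambda(s)=\exp\{-|s|-\mathrm i\lambda\tfrac2\pi s\log|s|\}$$

(Samorodnitsky and Taqqu 1994). Its density is bounded because $\phi_\lambda$ is integrable. Pair $F_\lambda$ with the coefficient $\beta_\lambda=\lambda\frac2\pi\log2$.

The vector $My$ is determined by the contrasts $y_1-y_2$ of the pairs and $y_1+y_2-2y_3$ of the triples. These contrasts are independent, with characteristic functions

$$|\phi_\lambda(s)|^2=e^{-2|s|},\qquad e^{-2\mathrm i\beta_\lambda s}\phi_\lambda(s)^2\phi_\lambda(-2s)=e^{-4|s|}.$$

So the law of $My$ does not depend on $\lambda$.

Give $W\alpha$ an independent spherical normal prior with variance $b^2$ on the column space of $W$. As $b\to\infty$, the total variation distance between this normal law and any fixed translate of it within that space tends to zero. By dominated convergence, the law of $(My,y-My)$ then approaches the product of the law of $My$ and the prior, in total variation.

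Hence the distance between the two marginal laws of $y$, for $\lambda=1$ and $\lambda=-1$, tends to zero. Since $|\beta_1-\beta_{-1}|=\frac4\pi\log2$, the two prior-averaged probabilities of the event $|T-\beta_\lambda|\ge\frac2\pi\log2$ sum to at least $1-o(1)$. □
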